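# Minimax Rates for One-Shot Distributed Kernel Learning in the Hard Learning Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed kernel regression, including two-stage sampled distribution regression, when the regression function need not lie in the reproducing kernel Hilbert space. Each of $m$ machines holds $n$ observations and sends one message of $b$ bits. The input distribution is unknown. We assume the usual regularity and capacity conditions, with indices $r<1/2$ and $\beta\le1$. Put $N=mn$ and $\gamma=\min\{1,2r+\beta\}$. For every number of machines and every budget $b\ge N^{\beta/(2r+\beta)}$, which is about the size of one estimator, the minimax rate is shown to be
$$
N^{-\frac{r}{2r+\beta}}+\min\Big\{n^{-\frac r\gamma},\ \big(mb\,n^{\frac{2r}{\gamma}}\big)^{-\frac{r}{2r+2\beta}}\Big\}
$$
up to a factor $N^{o(1)}$. The upper bound holds for every Hölder continuous kernel. The lower bound holds for one fixed linear kernel and for all one-shot algorithms. It follows that the known limit on the number of machines in divide-and-conquer learning is an information-theoretic threshold. When it is crossed, the communication needed for the optimal rate jumps by a power of $N$, which we determine exactly.

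## 1 Introduction

In distribution regression the inputs are probability measures $x_1,\dots,x_N$ on a compact metric space $\widetilde X$, with real labels $y_1,\dots,y_N$. Each $x_i$ is seen only through a bag of $d$ independent draws, with empirical measure $\hat x_i$. A Mercer kernel $\widetilde K$ on $\widetilde X$ represents $x$ by its mean embedding
$$
\mu_x=\int_{\widetilde X}\widetilde K(\cdot,\xi)\,dx(\xi).
$$
A second Mercer kernel $K$, defined on the embeddings, supplies the space $\mathcal H_K$ in which the regression function $f_\rho$ is estimated [2]. Ordinary kernel regression is the special case of Dirac inputs and linear $K$.

Suppose the data are spread over $m$ machines. The divide-and-conquer method fits an estimator on each machine and averages the results, so every machine communicates once. Let $r$ be the regularity index and $\beta$ the capacity index. Yu and Ho [1] proved that averaged multi-penalty estimators attain the optimal rate $N^{-r/(2r+\beta)}$ if $1/2\le r\le1$ and $m\le N^{(2r-1)/(2r+\beta)}$. They also treated the hard learning scenario $r<1/2$, where $f_\rho$ may lie outside $\mathcal H_K$. There they obtained the rate $N^{-r/(1+\beta)}$ on a single machine. For one-stage sampling, Lin and Cevher [6] showed that averaging remains optimal in the hard scenario when $2r+\beta>1$ and $m\le N^\theta$ with
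$$
\theta<\theta_c:=\frac{(2r+\beta-1)_+}{2r+\beta}.\tag{1.1}
$$

Such results give sufficient conditions for particular algorithms. They leave open whether (1.1) could be removed by a better penalty, a better local learner or a better rule of aggregation. They also leave open what rate is possible when (1.1) fails.

We answer both questions for the hard scenario. The contributions are the following.

1. We prove a lower bound for all one-shot algorithms. It shows that $\theta_c$ is a threshold of the learning problem itself.
2. We construct algorithms that match this bound. With enough bits they reach the centralized rate for any number of machines, up to a logarithm when $2r+\beta\le1$. They use neither unlabeled data nor a second round.
3. Together these give the minimax rate for every budget, from one estimator per machine to the whole data set.

## 2 Notation, assumptions and main results

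Let $H$ be the reproducing kernel Hilbert space of $\widetilde K$, and let $X_\mu\subset H$ be the set of mean embeddings. Both kernels are bounded, and $\kappa^2=\sup_uK(u,u)$. As in [1,2], we assume that for some $\alpha\in(0,1]$ and $L>0$,
$$
\|K_u-K_{u'}\|_K\le L\|u-u'\|_H^\alpha,\qquad u,u'\in X_\mu.\tag{2.1}
$$

The pairs $(x_i,y_i)$ are independent with law $\rho$. Given these pairs, the points of the $i$-th bag are drawn independently from $x_i$. We assume $E[y\mid x]=f_\rho(\mu_x)$, which is automatic if the embedding is injective.

Write $\|\cdot\|_\rho$ for the $L^2$ norm under the law of $\mu_x$. Let $L_K$ be the integral operator of $K$ on that $L^2$ space, and let $\mathcal N(t)=\operatorname{tr}\big((L_K+tI)^{-1}L_K\big)$. Fix
$$
0<r<\tfrac12,\qquad 0<\beta\le1,\qquad M,R,\mathcal C_0>0 .
$$
The class $\mathcal P$ consists of all $\rho$ such that
$$
|y|\le M,\qquad f_\rho=L_K^rg_\rho\ \text{ with }\ \|g_\rho\|_\rho\le R,\qquad \mathcal N(t)\le\mathcal C_0t^{-\beta}\ \text{ for all }t>0.\tag{2.2}
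$$

Machine $j$ holds a set $\widehat D_j$ of $n$ labeled bags, and $N=mn$. A *one-shot protocol with $b$ bits* uses a public random variable $\omega$ that is independent of the data. Machine $j$ sends a message $\mathsf m_j(\widehat D_j,\omega)\in\{0,1\}^b$. The center computes a function $\hat f$ on $X_\mu$ from $\omega$ and the messages. The protocol may depend on the kernels and on the constants in (2.2), but not on $\rho$.

Put $\gamma=\min\{1,2r+\beta\}$ and
$$
\psi(m,n,b)=N^{-\frac{r}{2r+\beta}}+\min\Big\{n^{-\frac r\gamma},\ \big(mb\,n^{\frac{2r}{\gamma}}\big)^{-\frac{r}{2r+2\beta}}\Big\}.\tag{2.3}
$$
The first result is an upper bound for arbitrary kernels.

**Theorem 1.** *Assume (2.1) and $d\ge N^{\frac1{\alpha(2r+\beta)}}$. For all $m,n,b\ge1$ there is a one-shot protocol with $O(b\log^4N)$ bits that has the following property. For every $\delta>0$, every $N\ge N_\delta$ and every $\rho\in\mathcal P$, with probability at least $1-\delta$,*
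$$
\|\hat f-f_\rho\|_\rho\le C_\delta\big(\psi(m,n,b)+b^{-r/\beta}\big)\times
\begin{cases}1,&2r+\beta>1,\\ \sqrt{\log N},&2r+\beta\le1.\end{cases}
$$
*The constants do not depend on $m,n,b,d$ or $\rho$.*

For the lower bound we use the classical set kernel over a fixed compact ellipsoid:
$$
\widetilde X=\Big\{\xi\in\ell^2:\sum_{i\ge1}\xi_i^2\log(i+2)\le1\Big\},\qquad
\widetilde K(\xi,\xi')=\langle\xi,\xi'\rangle,\qquad K(u,u')=\langle u,u'\rangle_H.\tag{2.4}
$$
These kernels satisfy (2.1) with $\alpha=L=1$.

**Theorem 2.** *Take the kernels (2.4), and let $\epsilon>0$ and $N\ge N_\epsilon$. For all $m,n,b,d\ge1$ with $mn=N$ and every one-shot protocol with $b$ bits, there is $\rho\in\mathcal P$ such that, with probability at least $1/2$,*
$$
\|\hat f-f_\rho\|_\rho>N^{-\epsilon}\Big(\psi(m,n,b)+(Nb)^{-\frac r{2r+2\beta}}\Big).
$$

Let $\mathcal R(m,n,b)$ be the infimum of the errors that a one-shot protocol with $b$ bits can guarantee, with probability $3/4$, for every $\rho\in\mathcal P$. The next two theorems concern the kernels (2.4), with $d$ as in Theorem 1. Their upper bounds hold for all kernels satisfying (2.1).

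**Theorem 3.** *Uniformly over all $m,n$ and all $b\ge N^{\frac\beta{2r+\beta}}$,*
$$
\mathcal R(m,n,b)=N^{o(1)}\,\psi(m,n,b).
$$

**Theorem 4.** *Let $m=N^{\theta+o(1)}$ and $b=N^{\chi+o(1)}$, where $\theta\in[0,1]$ and $\chi\ge0$. Then $\mathcal R(m,n,b)=N^{-\frac r{2r+\beta}+o(1)}$ if and only if*
$$
\chi\ \ge\ \frac{\beta}{2r+\beta}+
\begin{cases}0,&\theta\le\theta_c,\\[2pt]
(1-\theta)\min\Big\{1-2r,\ \dfrac{\beta}{2r+\beta}\Big\},&\theta>\theta_c.\end{cases}
$$

An estimator at the optimal rate has about $N^{\beta/(2r+\beta)}$ degrees of freedom. Up to $\theta_c$, one message of that size per machine is enough. Beyond $\theta_c$, each machine must send the equivalent of $n^{1-2r/\gamma}$ estimators, and that many suffice. The cost is therefore discontinuous at $\theta_c$. For example, if $r=1/4$ and $\beta=1$, it jumps from $N^{2/3}$ to $N$ bits as $m$ passes $N^{1/3}$.

## 3 Related work and discussion

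**Divide-and-conquer learning.** Optimal rates for averaged kernel ridge regression go back to [4,5]. The closest result to ours is that of Lin and Cevher [6], stated in (1.1). Sun and Wu [7] treat the misspecified case without a capacity condition. The admissible number of machines has also been enlarged by using unlabeled data [8] or further rounds [9,10]. On one machine with one-stage sampling, the optimal rate in the hard scenario is known from [6,15]. The effect of the bag size is studied in [1,2,3], and we make no claim that our condition on $d$ is optimal.

Theorem 3 shows when the simplest methods cannot be improved. If $mb\le n^{2\beta/\gamma}$, the minimum in (2.3) equals $n^{-r/\gamma}$. For $2r+\beta>1$, plain averaging then attains the minimax rate. For $2r+\beta\le1$, a single machine attains it, so the other $m-1$ machines do not improve the exponent. Lin and Cevher expressed the belief that $2r+\beta>1$ is needed for distributed learning to save computation. Theorem 4 gives a counterpart for communication, since $\theta_c=0$ when $2r+\beta\le1$.

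**Estimation under bit constraints.** Minimax rates are known for the white noise model and for regression with a known design [11,12,13,14]. In our notation, those models need about $N^{\beta/(2r+\beta)}$ bits per machine at most for the centralized rate. For smaller budgets they have an intermediate regime with rate $(mbn)^{-r/(2r+2\beta)}$. In (2.3) the local sample size $n$ is replaced by the smaller number $n^{2r/\gamma}$. The threshold $\theta_c$ and the jump have no analogue in those models. Lower bounds specific to one round are known for worst-case quadratic optimization [16] and for large-margin classification [17].

**Sources of the techniques.** The lower bound controls the Fisher information of a short message as in [18]. It converts this to mutual information by a logarithmic Sobolev inequality, as in [19]. The log-concavity step is in the spirit of [20], and the tridiagonal chain recalls Nesterov's hard quadratic [21]. The new ingredient is a family of regression problems in which one machine cannot tell, to any polynomial accuracy, which combination of its observations is informative (Lemma 5).

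The algorithms use Hessian sketching [22], ridge regression around a learned common center [23], Gaussian range finding [24] and leave-one-out bounds [25,26]. They are arranged so that the sketching error scales with a local residual, and not with the whole regression function.

**Scope.** Theorem 2 cannot hold for every kernel, as kernels of finite rank show. It says that (2.1) and (2.2) imply nothing better than (2.3). For $b<N^{\beta/(2r+\beta)}$ our two bounds need not match. For $2r+\beta\le1$ the protocol contains an exhaustive local search, so it is not computationally efficient.

## 4 Analysis of the algorithms and their learning rates

Write $\ell=\log N$. The symbol $\lesssim$ hides constants that do not depend on $m,n,b,d,\rho$. We write $\xi\lesssim_Pa$ if, for every $\delta>0$, we have $P(\xi>C_\delta a)\le\delta$ for $N\ge N_\delta$, with the same uniformity. For $\xi\ge0$, the bound $E\xi\lesssim a$ implies $\xi\lesssim_Pa$.

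After rescaling $K$ we may assume $\kappa\le1/2$. We may also assume $b\le N^2$, since larger budgets change the bound of Theorem 1 only by a constant. Set
$$
\nu=n^{-\frac1\gamma},\qquad
\lambda=\max\Big\{N^{-\frac1{2r+\beta}},\ b^{-\frac1\beta},\ \min\Big\{\nu,\Big(\frac{\nu^{2r}}{mb}\Big)^{\frac1{2r+2\beta}}\Big\}\Big\},\qquad
k=\lambda^{-\beta},\qquad s=\Big\lceil\frac{b\ell^3}{k}\Big\rceil .
$$
Then $\lambda^r\le\psi+b^{-r/\beta}$, and
$$
k\le b,\qquad \frac kN\le\lambda^{2r},\qquad
\frac{k}{ms}\le\ell^{-3}\Big(\frac\lambda\nu\Big)^{2r}\ \text{ if }\lambda<\nu.\tag{4.1}
$$

We use the matrix Chernoff inequality in the following form. Let $W$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\eta$. For $t>0$, with probability at least $1-2pe^{-t/(8\eta)}$,
$$
\tfrac12(EW+tI)\preceq W+tI\preceq2(EW+tI).\tag{4.2}
$$
This is [27, Theorem 1.1], applied after splitting $tI$ into small deterministic summands and conjugating by $(EW+tI)^{-1/2}$. We also use it with $p=1$.

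The first step is a reduction of dimension that needs no knowledge of $\rho$. Let $p=\lceil4\mathcal C_0k\rceil+2$. Let $G_1,\dots,G_p$ be independent, public, jointly measurable, centered Gaussian processes on $X_\mu$ with covariance $K$. Put $\Phi=p^{-1/2}(G_1,\dots,G_p)$. To an observation we attach
$$
\phi=\Phi(\mu_{\hat x})\,\mathbf 1\{|\Phi(\mu_{\hat x})|\le1\},\qquad f=f_\rho(\mu_x),\qquad \varepsilon=y-f .
$$
The machine that holds the observation can compute $\phi$. Let $E_*$ denote expectation over a fresh observation, with everything else fixed.

**Lemma 1.** *We have $E_*|\phi-\Phi(\mu_x)|^2\lesssim_P\lambda$. For each $t\in[\lambda,1]$ there are a vector $w_t\in\mathbb R^p$ and an orthogonal projection $Q_t$, depending only on $\Phi$ and $\rho$, such that*
$$
E_*(f-\langle w_t,\phi\rangle)^2+t|w_t|^2\lesssim_Pt^{2r},\qquad
\operatorname{rank}(I-Q_t)\lesssim t^{-\beta},\qquad E_*|Q_t\phi|^2\lesssim_Pt^{1-\beta}.
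$$
*The same holds if $\lambda$ is replaced, also in the definition of $p$, by any number in $[N^{-1/(2r+\beta)},1]$.*

*Proof.* We have $E\|\mu_{\hat x}-\mu_x\|_H^2\lesssim1/d$. By (2.1) and Jensen's inequality,
$$
E|\Phi(\mu_{\hat x})-\Phi(\mu_x)|^2=E\|K_{\mu_{\hat x}}-K_{\mu_x}\|_K^2\lesssim d^{-\alpha}\le\lambda .
$$
For fixed $u$, the variable $|\Phi(u)|^2$ has the law of $K(u,u)\chi_p^2/p$, and $K(u,u)\le1/4$. So the truncation contributes $O(e^{-cp})=O(\lambda)$. This proves the first claim.

Let $(\sigma_i,e_i)$ be the eigenpairs of $L_K$ with $\sigma_i>0$. Since $\sum_i\min\{\sigma_i,t\}\le2t\mathcal N(t)$,
$$
\#\{i:\sigma_i>t\}\le2\mathcal C_0t^{-\beta},\qquad \sum_{\sigma_i\le t}\sigma_i\le2\mathcal C_0t^{1-\beta}.\tag{4.3}
$$
The Karhunen–Loève expansion is $\Phi=\sum_i\sqrt{\sigma_i}\,g_ie_i$, with independent $g_i\sim N(0,I_p/p)$. Put $\mathcal I=\{i:\sigma_i>\lambda\}$ and $f_i=\langle f_\rho,e_i\rangle_\rho$. Let $w_t$ be the solution of least norm of
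$$
\sqrt{\sigma_i}\,\langle g_i,w\rangle=f_i\,\mathbf 1\{\sigma_i>t\},\qquad i\in\mathcal I .
$$
The formula for the mean of an inverse Wishart matrix gives
$$
E|w_t|^2=\frac p{p-|\mathcal I|-1}\sum_{\sigma_i>t}\frac{f_i^2}{\sigma_i}\le2R^2t^{2r-1}.
$$
The vector $w_t$ is independent of $(g_i)_{i\notin\mathcal I}$. Hence, by (4.3),
$$
E\|\langle w_t,\Phi\rangle-f_\rho\|_\rho^2=\sum_{\sigma_i\le t}f_i^2+\frac{E|w_t|^2}p\sum_{i\notin\mathcal I}\sigma_i\lesssim t^{2r}+\lambda t^{2r-1}\lesssim t^{2r}.
$$
Let $Q_t$ project onto the orthogonal complement of $\{g_i:\sigma_i>t\}$. Then (4.3) bounds the rank of $I-Q_t$ and gives $E|Q_t\Phi(\mu_x)|^2\lesssim t^{1-\beta}$. By the first claim, $\Phi(\mu_x)$ may be replaced by $\phi$ in both estimates. ∎

From now on we condition on $\Phi$. We work on an event of probability at least $1-\delta/2$ on which Lemma 1 holds, with fixed constants, for $t=\lambda$ and $t=\max\{\lambda,\nu\}$. Put
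$$
w=w_\lambda,\qquad a=f-\langle w,\phi\rangle,\qquad \Sigma=E_*\phi\phi^T,\qquad \|v\|_\lambda^2=v^T(\Sigma+\lambda I)v .
$$
Thus $E_*a^2+\lambda|w|^2\lesssim\lambda^{2r}$. Let $X_j$ be the $n\times p$ feature matrix of machine $j$. Bold letters denote vectors of local values, so
$$
\mathbf y_j=\mathbf f_j+\boldsymbol\varepsilon_j=X_jw+\mathbf a_j+\boldsymbol\varepsilon_j .
$$
Given all inputs and bags, the noise variables are independent and centered, with variance at most $M^2$.

Let $\pi$ be clipping to $[-M,M]$. We seek a vector $\hat w$ with a small value of
$$
\mathcal E(\hat w)=E_*\big(\pi\langle\hat w,\phi\rangle-f\big)^2+\lambda|\hat w|^2 .
$$
Note that $\mathcal E(\hat w)\lesssim\|\hat w-w\|_\lambda^2+\lambda^{2r}$.

Both of our algorithms use the following step. Machine $j$ chooses an $n\times n$ matrix $C_j$, depending only on $X_j$, with $\|C_j\|\le1$. It also chooses a vector $\mathbf c_j\in\mathbb R^n$, which may depend on all its data. It puts $U_j=C_jX_j$ and draws an $s\times n$ matrix $S_j$ with independent $N(0,1/s)$ entries. It sends
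$$
S_jU_j,\qquad S_j\mathbf c_j,\qquad U_j^T(C_j\mathbf y_j-\mathbf c_j).
$$
From these the center computes
$$
\tilde w=\arg\min_v\Big\{\frac1N\sum_j\Big(|S_j(U_jv-\mathbf c_j)|^2-2\langle U_jv,C_j\mathbf y_j-\mathbf c_j\rangle\Big)+\lambda|v|^2\Big\}.\tag{4.4}
$$
For the analysis, define
$$
A=\lambda I+\frac1N\sum_jU_j^TU_j,\qquad h_j=\frac1{Ns}\operatorname{tr}(A^{-1}U_j^TU_j).
$$

**Lemma 2.** *Suppose that $\lambda<\nu$ and*
$$
\max_jh_j\lesssim_P\ell^{-2},\qquad \max_j|\mathbf c_j-C_j\mathbf f_j|^2\lesssim_Pn\nu^{2r}\ell.\tag{4.5}
$$
*Then $|A^{1/2}(\tilde w-w)|^2\lesssim_P\lambda^{2r}$. In particular $|\tilde w|^2\lesssim_P\lambda^{2r-1}$.*

*Proof.* Let $\tilde A=\lambda I+N^{-1}\sum_jU_j^TS_j^TS_jU_j$. Given the data,
$$
A^{-1/2}\tilde AA^{-1/2}=\lambda A^{-1}+\sum_{j\le m,\ l\le s}\zeta_{jl}\zeta_{jl}^T .
$$
Here the $\zeta_{jl}$ are independent centered Gaussian vectors with $E|\zeta_{jl}|^2=h_j$, and the right side has mean $I$.

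Delete the terms with $|\zeta_{jl}|^2>12h_j$. By the Cauchy–Schwarz and Markov inequalities, this removes at most a fraction $\sqrt{3/12}=1/2$ of $E\langle\zeta_{jl},e\rangle^2$, for each vector $e$. Apply (4.2) to the remaining terms with $t=1/4$. It gives $\tilde A\succeq A/8$ with probability $1-o(1)$. On this event,
$$
|A^{1/2}(\tilde w-w)|\le8\,|A^{-1/2}\tilde A(\tilde w-w)| .
$$

The normal equation of (4.4) reads
$$
\tilde A(\tilde w-w)=-\lambda w+\frac1N\sum_jU_j^TC_j\mathbf a_j+\frac1N\sum_jU_j^TC_j\boldsymbol\varepsilon_j+\frac1N\sum_jU_j^T(S_j^TS_j-I)(\mathbf c_j-U_jw).
$$
Multiply by $A^{-1/2}$. The squared norms of the first two terms are at most $\lambda|w|^2$ and $N^{-1}\sum_j|\mathbf a_j|^2$. The third term has mean square at most $M^2p/N$. All three squared norms are therefore $\lesssim_P\lambda^{2r}$.

For a fixed vector $e$, the vector $(S_j^TS_j-I)e$ is centered, with covariance
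$$
s^{-1}(|e|^2I+ee^T)\preceq2s^{-1}|e|^2I.\tag{4.6}
$$
Given the data, the last term thus has mean square at most $2N^{-1}\sum_jh_j|\mathbf c_j-U_jw|^2$. We have $\sum_jh_j\le p/s$ and $U_jw=C_j(\mathbf f_j-\mathbf a_j)$. So this mean square is at most
$$
\frac{4p}{Ns}\max_j|\mathbf c_j-C_j\mathbf f_j|^2+\frac{4\max_jh_j}N\sum_j|\mathbf a_j|^2\ \lesssim_P\ \frac{k\nu^{2r}\ell}{ms}+\lambda^{2r}.
$$
By (4.1) the right side is $\lesssim\lambda^{2r}$. ∎

### 4.1 Error bounds when $2r+\beta>1$

Here $\nu=1/n$. Define
$$
\vartheta=\max\{1,n\lambda\},\qquad \mathcal T_j=(X_j^TX_j+\vartheta I)^{-1}X_j^T,\qquad B_j=\vartheta(X_j^TX_j+\vartheta I)^{-1}.
$$
Then $\mathcal T_j\mathbf y_j$ is the local ridge estimator, and $\mathcal T_jX_j=I-B_j$.

**Lemma 3.** *Let $z$ be a square integrable function of one observation, with vector of local values $\mathbf z$. Put $\hat v=\mathcal T_j\mathbf z$. Then*
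$$
E\,E_*(z-\langle\hat v,\phi\rangle)^2\le\frac9nE|\mathbf z-X_j\hat v|^2,\qquad
E\operatorname{tr}\big(\Sigma(X_j^TX_j+\vartheta I)^{-1}\big)\le\frac{2p}n .
$$

*Proof.* Let $F=\vartheta I+\sum_{i<n}\phi_i\phi_i^T$ and $h=\phi_n^TF^{-1}\phi_n\le1$. Let $\hat v'=F^{-1}\sum_{i<n}z_i\phi_i$, and let $e=z_n-\langle\hat v,\phi_n\rangle$. The Sherman–Morrison formula gives
$$
z_n-\langle\hat v',\phi_n\rangle=(1+h)e,\qquad \hat v-\hat v'=eF^{-1}\phi_n .
$$
The $n$-th observation is independent of $\hat v'$. So the root mean square prediction error of $\hat v'$ is at most $2(Ee^2)^{1/2}$. Since $|\hat v-\hat v'|\le|e|$ and $|\phi|\le1$, that of $\hat v$ is at most $3(Ee^2)^{1/2}$. By symmetry, $Ee^2=n^{-1}E|\mathbf z-X_j\hat v|^2$.

The expected trace is at most
$$
E\operatorname{tr}(\Sigma F^{-1})=Eh\le2E\frac h{1+h}=2E\,\phi_n^T(X_j^TX_j+\vartheta I)^{-1}\phi_n\le\frac{2p}n.\qquad∎
$$

Taking $z=\langle v,\phi\rangle$ for an arbitrary $v$ gives
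$$
E[B_j\Sigma B_j]\preceq\frac9nE[B_jX_j^TX_jB_j].\tag{4.7}
$$

Now take $z=a$. The ridge estimator satisfies $|\mathbf a_j-X_j\hat v|^2+\vartheta|\hat v|^2\le|\mathbf a_j|^2$. Lemma 3 therefore gives $E\|\mathcal T_j\mathbf a_j\|_\lambda^2\le17E_*a^2$.

The vectors $\mathcal T_j\boldsymbol\varepsilon_j$ are independent and centered. Their conditional covariance is at most $M^2(X_j^TX_j+\vartheta I)^{-1}$, so $E\|\mathcal T_j\boldsymbol\varepsilon_j\|_\lambda^2\le3M^2p/n$. Hence the divide-and-conquer average satisfies
$$
\bar w:=\frac1m\sum_j\mathcal T_j\mathbf y_j=w-\frac1m\sum_jB_jw+\Delta,\qquad E\|\Delta\|_\lambda^2\lesssim\lambda^{2r}.\tag{4.8}
$$

If $\lambda\ge\nu$, we take $\hat w=\bar w$.

If $\lambda<\nu$, the middle term of (4.8) must be removed. We run (4.4) on the local residuals, that is, with
$$
C_j=(I+X_jX_j^T)^{-1},\qquad \mathbf c_j=0,\qquad U_j=C_jX_j=X_jB_j .
$$
Machine $j$ also sends $\mathcal T_j\mathbf y_j$ and $B_j\Omega_j^T$, where the $\Omega_j$ are public $s\times p$ matrices with independent $N(0,1/s)$ entries. The center outputs
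$$
\hat w=\bar w+\frac1m\sum_jB_j\Omega_j^T\Omega_j\,\tilde w.\tag{4.9}
$$
This imitates the average that would result if every machine had centered its penalty at $\tilde w$.

**Proposition 1.** *If $2r+\beta>1$, then $\mathcal E(\hat w)\lesssim_P\lambda^{2r}$.*

*Proof.* Suppose first that $\lambda\ge\nu$. Then $\vartheta=n\lambda$ and $\|X_jB_j\|^2\le\vartheta$. By (4.7), $E\|B_jw\|_\lambda^2\le10\lambda|w|^2$, and (4.8) gives the claim.

Now let $\lambda<\nu$, so that $\vartheta=1$. By (4.1),
$$
\frac{\nu^{1-\beta}}{ms\lambda}=\frac k{ms}\Big(\frac\nu\lambda\Big)^{1-\beta}\le\ell^{-3}\Big(\frac\lambda\nu\Big)^{2r+\beta-1}\le\ell^{-3}.\tag{4.10}
$$

*Step 1: verification of (4.5).* The matrix $U_j^TU_j$ is dominated both by $I$ and by $X_j^TX_j$. Hence
$$
\operatorname{tr}(U_j^TU_j)\le\operatorname{rank}(I-Q_\nu)+\sum_{i\in\widehat D_j}|Q_\nu\phi_i|^2 .
$$
The right side has mean $\lesssim\nu^{-\beta}$. By (4.2), its maximum over $j$ is $\lesssim_P\nu^{-\beta}\ell$. Since $A\succeq\lambda I$, inequality (4.10) gives $\max_jh_j\lesssim_P\ell^{-2}$.

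Next,
$$
|C_j\mathbf f_j|^2\le\mathbf f_j^TC_j\mathbf f_j=\min_v\big(|\mathbf f_j-X_jv|^2+|v|^2\big)\le|\mathbf f_j-X_jw_\nu|^2+|w_\nu|^2 .
$$
Here $|w_\nu|^2\lesssim n\nu^{2r}$. The first term on the right has mean $\lesssim n\nu^{2r}$. It is a sum of independent terms, each at most $(M+|w_\nu|)^2\lesssim n\nu^{2r}$. So (4.2) and a union bound give the second condition in (4.5), and Lemma 2 applies.

*Step 2: comparison of norms.* We claim that, with probability $1-o(1)$,
$$
\frac1m\sum_jB_j\Sigma B_j\preceq36A.\tag{4.11}
$$
Because $2r+\beta>1$, the number $N\lambda$ is at least a fixed positive power of $N$. Apply (4.2) with $t=\lambda$ to the matrices $U_j^TU_j/N\preceq I/N$. It gives
$$
A\succeq\tfrac12\big(n^{-1}E[U_1^TU_1]+\lambda I\big).
$$
Applied on each machine with $t=40\ell$, inequality (4.2) gives $n\Sigma\preceq2X_j^TX_j+40\ell I$ for all $j$. Hence $\|B_j\Sigma B_j\|/m\le42\ell/N$ for all $j$.

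Apply (4.2) once more, with $t=\lambda$, to the matrices $B_j\Sigma B_j/m$, each replaced by zero when it violates this bound. We obtain
$$
\frac1m\sum_jB_j\Sigma B_j\preceq2\big(E[B_1\Sigma B_1]+\lambda I\big).
$$
Together with (4.7), this proves (4.11).

*Step 3: conclusion.* By (4.8) and (4.9),
$$
\hat w-w=\Delta+\frac1m\sum_jB_j(\tilde w-w)+\frac1m\sum_jB_j(\Omega_j^T\Omega_j-I)\tilde w .
$$
By convexity, (4.11) and Lemma 2, the squared $\|\cdot\|_\lambda$ norm of the second term is at most $37|A^{1/2}(\tilde w-w)|^2\lesssim_P\lambda^{2r}$.

The $\Omega_j$ are independent of the data and of $\tilde w$. By (4.6), the third term has conditional mean square at most
$$
\frac{2|\tilde w|^2}{m^2s}\sum_j\operatorname{tr}\big(B_j(\Sigma+\lambda I)B_j\big).
$$
By (4.7) and Step 1, each trace has mean $\lesssim\nu^{1-\beta}+\lambda p\lesssim\nu^{1-\beta}$. The last display is thus $\lesssim_P\lambda^{2r-1}\nu^{1-\beta}/(ms)$, which is at most $\lambda^{2r}$ by (4.10). ∎

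### 4.2 Error bounds when $2r+\beta\le1$

Here $\nu^{-\beta}=n\nu^{2r}$. Let $\mathcal V_p$ be an $N^{-1}$-net of the ball of radius $N^{1/\beta}$ in $\mathbb R^p$, with $\log|\mathcal V_p|\lesssim p\ell$.

If $\lambda\ge\nu$, machine 1 sends $\hat w=(X_1^TX_1+n\lambda I)^{-1}X_1^T\mathbf y_1$.

If $\lambda<\nu$, we take $\hat w=\tilde w$ from (4.4), with $C_j=I$ and with $\mathbf c_j$ chosen as follows. Lemma 1, with $\nu$ in place of $\lambda$, provides a second public feature map, on which we also condition. Denote its dimension by $p^\circ\lesssim\nu^{-\beta}$, its local matrices by $X_j^\circ$ and its approximant by $w_\nu^\circ$. Let $\mathbf c_j$ be the vector nearest to $\mathbf y_j$ among the candidates $\pi(X_j^\circ v)$, $v\in\mathcal V_{p^\circ}$.

**Proposition 2.** *If $2r+\beta\le1$, then $\mathcal E(\hat w)\lesssim_P\lambda^{2r}\ell$.*

*Proof.* Let $\lambda<\nu$. We verify (4.5). We have
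$$
sh_j=\sum_{i\in\widehat D_j}\phi_i^T(NA)^{-1}\phi_i .
$$
The summands lie in $[0,1]$, and their sum over all $N$ observations is at most $p$. Given the pooled sample, $\widehat D_j$ is a uniformly random subset of size $n$. Chernoff bounds remain valid for sampling without replacement [28, Theorem 4]. Hence $\max_jsh_j\lesssim_Pp/m+\ell$. By (4.1) and $s\ge\ell^3$, we get $\max_jh_j\lesssim_P\ell^{-2}$.

Let $\mathbf c_j^\circ$ be the candidate given by the net point nearest to $w_\nu^\circ$. Its entries are bounded by $M$. So Lemma 1 and (4.2) give $\max_j|\mathbf c_j^\circ-\mathbf f_j|^2\lesssim_Pn\nu^{2r}+\ell$. By the choice of $\mathbf c_j$,
$$
|\mathbf c_j-\mathbf f_j|^2\le|\mathbf c_j^\circ-\mathbf f_j|^2+2\langle\boldsymbol\varepsilon_j,\mathbf c_j-\mathbf c_j^\circ\rangle .
$$
Apply Hoeffding's inequality, with a union bound over the net and over $j$. With probability $1-o(1)$, every inner product above is $\lesssim\sqrt{p^\circ\ell}\,|\mathbf c_j-\mathbf c_j^\circ|$. It follows that
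$$
\max_j|\mathbf c_j-\mathbf f_j|^2\lesssim_Pn\nu^{2r}+p^\circ\ell\lesssim n\nu^{2r}\ell .
$$
Lemma 2 now applies. With $N'=N$ it yields
$$
\frac1{N'}\sum_{i\le N'}\big(\pi\langle\hat w,\phi_i\rangle-f_\rho(\mu_{x_i})\big)^2+\lambda|\hat w|^2\lesssim_P\lambda^{2r}.\tag{4.12}
$$

If $\lambda\ge\nu$, then $k/n\le\lambda^{2r}$. The estimator is (4.4) on machine 1 alone, with $S_1=C_1=I$. In the proof of Lemma 2 we then have $\tilde A=A$, and the last term of the normal equation vanishes. So (4.12) holds with $N'=n$.

In both cases, apply (4.2) to the bounded variables $(\pi\langle v,\phi_i\rangle-f_\rho(\mu_{x_i}))^2$, with $t$ a large multiple of $p\ell$. Take a union bound over $v\in\mathcal V_p$. With probability $1-o(1)$, every population mean is at most twice the empirical mean plus $O(p\ell/N')$. Also $\hat w$ is within $N^{-1}$ of the net with probability $1-o(1)$. Since $p/N'\lesssim\lambda^{2r}$, the claim follows. ∎

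*Proof of Theorem 1.* The center outputs $\hat f=\pi\langle\hat w,\Phi\rangle$. By Lemma 1,
$$
\|\hat f-f_\rho\|_\rho^2\le2E_*(\pi\langle\hat w,\phi\rangle-f)^2+2|\hat w|^2E_*|\phi-\Phi(\mu_x)|^2\lesssim\mathcal E(\hat w).
$$
Propositions 1 and 2 give the stated error.

Each machine sends $O(sp)=O(b\ell^3)$ real numbers. With probability $1-o(1)$, these numbers and the entries of the $\Omega_j$ are bounded by a fixed power of $N$. The center performs a bounded number of matrix products and one inversion. The inverted matrix is $\succeq\lambda I$, whatever values are received. On the relevant range, $\hat w$ is therefore a Lipschitz function of the messages, with constant $N^{O(1)}$. Rounding each number to $O(\ell)$ bits changes $\hat w$ by at most $1/N$, which does not affect the bound. ∎

## 5 Lower bounds for one-shot distributed learning

The auxiliary symbols of Section 4 are redefined here, except for $\ell=\log N$. All hard measures have Dirac inputs $x=\delta_\xi$. A bag of any size then reveals $\xi$ exactly, and $\mu_x$ can be identified with $\xi$.

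The inputs will have two blocks. The coefficient vector $t$ of the second block enters the data only through a product $vt$, where $v$ is a hidden scalar attached to each observation. A machine that knew its hidden scalars could summarize its information about $t$ in one vector. We link $v$ to the label through a chain of unknown directions, each of too high a dimension to be learned locally.

We use three standard facts.

* **Brascamp–Lieb inequality** [29]. A density $e^{-V}$ with $\nabla^2V\succeq cI$ has covariance at most $c^{-1}I$.
* **Logarithmic Sobolev inequality** [30, Section 5.7]. For the uniform measure on the sphere of radius $\varrho$ in $\mathbb R^k$, $k\ge4$, and smooth $h>0$, we have $\operatorname{Ent}(h)\le(\varrho^2/k)\int|\nabla h|^2/h$.
* **Singular values** [31]. Let $n_1\le n_2$. The singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_1}+x$ of $\sqrt{n_2}$, with probability at least $1-2e^{-x^2/2}$.

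### 5.1 A family of hard measures

Fix an integer $T\ge0$, on which constants may depend. Given $0<\lambda\le\nu\le1$, put
$$
J=\lfloor\nu^{-\beta}\rfloor,\quad k=\lfloor\lambda^{-\beta}\rfloor,\quad q=\nu^{\gamma-\beta},\quad \tau=\frac{\nu^{2r}}q,\quad \varrho=\Big(\frac\lambda\nu\Big)^r,\quad \bar n=\lceil2nq+\ell^2\rceil .
$$
Since $\gamma-\beta=\min\{1-\beta,2r\}$,
$$
q,\tau\le1,\qquad J\nu\le q,\qquad k\lambda\le q,\qquad q\tau=\nu^{2r},\qquad q\tau\varrho^2=\lambda^{2r}.\tag{5.1}
$$
We assume that $N$ is large, $\varrho\le1/20$ and $\ell^2\le k\le N^2$. If $T\ge1$, we also assume $\bar n/J\to0$.

Let $\Gamma$ be the symmetric tridiagonal matrix with indices $0,\dots,T+1$ and entries
$$
\Gamma_{ll}=\tfrac12,\qquad \Gamma_{01}=\tfrac{\sqrt\tau}8,\qquad \Gamma_{l,l+1}=\tfrac18\quad(1\le l\le T).
$$
Its inverse $\Pi=\Gamma^{-1}$ satisfies $\frac43I\preceq\Pi\preceq4I$. The resolvent identity, used to compare with $\tau=0$, gives $|\Pi_{0l}|\le2\sqrt\tau$ for $l\ge1$. By Cramer's rule,
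$$
|\Pi_{0,T+1}|=8^{-T-1}\sqrt\tau/\det\Gamma\asymp\sqrt\tau .
$$

The unknown parameters are $u=(u_1,\dots,u_T)\in(\mathbb R^J)^T$ and $t\in\mathbb R^k$, with $|t|=\varrho$. Write $z=(z_1,\dots,z_T)\in(\mathbb R^J)^T$. Let $(z,y,v)$ have the following density with respect to the standard Gaussian measure:
$$
\frac1{\mathcal Z(u)}\exp\Big(-\frac12c^T(\Pi-I)c\Big),\qquad c=\big(y,\langle u_1,z_1\rangle,\dots,\langle u_T,z_T\rangle,v\big).\tag{5.2}
$$
Here $\mathcal Z(u)\le1$ is the normalizing constant. This law is centered Gaussian, with covariance at most $I$. Let
$$
w=vt+\zeta+\zeta',
$$
where $\zeta,\zeta'\sim N(0,I_k)$ are independent of each other and of $(z,y,v)$. The triple $(z,w,y)$ will be observed, and $v$ is hidden.

We compute the regression function. From (5.2),
$$
E[y\mid z,v,w]=-\Pi_{00}^{-1}\sum_{l=1}^{T+1}\Pi_{0l}c_l .
$$
Given $z$, the variable $v$ is Gaussian, with a fixed variance $\varsigma\in[\frac14,\frac34]$. Its mean $v_0$ is a linear combination of $c_1,\dots,c_T$ with fixed bounded coefficients. Therefore
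$$
E[v\mid z,w]=\frac{2v_0+\varsigma\langle t,w\rangle}{2+\varsigma\varrho^2}.
$$
It follows that
$$
F(z,w):=E[y\mid z,w]=\sum_{l=1}^Ta_l\langle u_l,z_l\rangle+a_*\langle t,w\rangle,\qquad |a_l|\lesssim\sqrt\tau,\quad |a_*|\asymp\sqrt\tau.\tag{5.3}
$$
The coefficients $a_l,a_*$ are the same for all $u$ and all $t$ on the sphere.

To obtain bounded data, condition on the event
$$
|z|\le\ell\sqrt J,\qquad |w|\le\ell\sqrt k,\qquad |F|\le\ell,\qquad |y-F|\le\ell .\tag{5.4}
$$
It fails with probability $O(e^{-c\ell^2})$. The residual $y-F$ is symmetric and independent of $(z,w)$, so conditioning preserves (5.3).

Define $\rho_{u,t}$ as follows. With probability $1-q$, the input is $\delta_0$ and the label is $0$. With probability $q$, draw $(z,w,y)$ conditioned on (5.4). The label is then $\ell^{-3}y$ and the input is $\delta_\xi$, where
$$
\xi=\ell^{-2}\big(\sqrt{\nu/q}\;z,\ \sqrt{\lambda/q}\;w,\ 0,0,\dots\big).\tag{5.5}
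$$
Let $\mathcal U$ be the set of $u$ with $|u_l|\le2$ for all $l$.

**Lemma 4.** *Let $u\in\mathcal U$. Then $\rho_{u,t}\in\mathcal P$ for all $t$ on the sphere. There is a constant $c_1>0$ such that, for every measurable function $h$, the set*
$$
\big\{t:\ \|h-f_{\rho_{u,t}}\|_{\rho_{u,t}}\le c_1\ell^{-3}\lambda^r\big\}
$$
*has diameter at most $\varrho/2$.*

*Proof.* By (5.1) and (5.4), $|\xi|^2\le2\ell^{-2}$. Only the first $TJ+k\lesssim N^2$ coordinates are used, so $\xi\in\widetilde X$. The label is at most $2\ell^{-2}\le M$ in absolute value.

The covariance of $(z,w)$ is at most $3I$. Hence the second moment matrix of $\xi$ satisfies
$$
\Sigma\preceq6\ell^{-4}\operatorname{diag}(\nu I_{TJ},\lambda I_k).
$$
Its nonzero eigenvalues are those of $L_K$. Since $\sigma/(\sigma+x)\le(\sigma/x)^\beta$,
$$
\mathcal N(x)\le(6\ell^{-4})^\beta(T+1)\,x^{-\beta}\le\mathcal C_0x^{-\beta}.
$$

The regression function is $\langle\vartheta,\cdot\rangle$, where $\vartheta=\ell^{-1}\big(\sqrt{q/\nu}\,(a_lu_l)_l,\ \sqrt{q/\lambda}\,a_*t\big)$. It equals $L_K^rg$ with $\|g\|_\rho^2=\langle\vartheta,\Sigma^{1-2r}\vartheta\rangle$. The power $1-2r\in(0,1)$ is operator monotone. So (5.1) gives
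$$
\|g\|_\rho^2\lesssim\ell^{-2}q\tau\big(\nu^{-2r}+\varrho^2\lambda^{-2r}\big)=2\ell^{-2}.
$$
This proves (2.2) for large $N$.

For the second claim, fix $u$ and let $Q_t$ be the Gaussian law of $(z,w)$. Then $\mathrm{KL}(Q_t\|Q_0)\le\varrho^2/4$. By Pinsker's inequality, $Q_t$ is within $1/50$ of $Q_0$ in total variation. For large $N$, this remains true after conditioning $Q_t$ on (5.4).

Take $t\ne t'$ on the sphere. The event $|\langle t-t',w\rangle|\ge|t-t'|$ has $Q_0$-probability greater than $0.47$. Under the minimum of the two conditioned laws, it thus has mass at least $1/3$. By (5.3),
$$
\|h-f_{\rho_{u,t}}\|_{\rho_{u,t}}^2+\|h-f_{\rho_{u,t'}}\|_{\rho_{u,t'}}^2\ge\frac q6\,\ell^{-6}a_*^2|t-t'|^2\gtrsim\ell^{-6}\lambda^{2r}\frac{|t-t'|^2}{\varrho^2}.
$$
A small enough $c_1$ gives the claim. ∎

### 5.2 What one machine knows about its hidden variables

We pass to a Gaussian experiment, in which each machine receives $\bar n$ independent triples $(z,w,y)$ without conditioning. Using coins of bias $q$ and the map (5.5), a machine can imitate $n$ observations from $\rho_{u,t}$. The imitation fails only if more than $\bar n$ triples are needed or if (5.4) fails. By (4.2), the total variation error over all machines is $o(1)$.

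The imitation does not use $u$ or $t$. We include the coins in $\omega$, and let a machine send an arbitrary message if it cannot form a valid sample. Every protocol for the original problem then becomes a protocol for the Gaussian experiment.

Let $t$ be uniform on the sphere. Independently, let $u$ have density proportional to $\mathcal Z(u)^{\bar n}$ with respect to $N(0,I_J/J)^{\otimes T}$. This prior cancels the normalizing constant in the likelihood of any single machine.

Under the Gaussian reference measure, Jensen's inequality gives $E\mathcal Z(u)^{\bar n}\ge e^{-3(T+2)\bar n/2}$. Consider the joint law of $u$ and of one machine's variables $(z,y,v)$. Its density with respect to the product Gaussian measure is therefore at most
$$
e^{3(T+2)\bar n/2}.\tag{5.6}
$$
In particular, $P(u\notin\mathcal U)\le Te^{3(T+2)\bar n/2-cJ}=o(1)$.

For one machine, stack the observations as rows. This gives $\bar n\times J$ matrices $Z_1,\dots,Z_T$, vectors $\mathbf y,\mathbf v\in\mathbb R^{\bar n}$, and the matrix
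$$
W=S+\Xi',\qquad S=\mathbf vt^T+\Xi .
$$
Here $\Xi$ and $\Xi'$ are independent $\bar n\times k$ standard Gaussian matrices. Put $\mathcal F=(Z_1,\dots,Z_T,\mathbf y)$. The machine observes $(\mathcal F,W)$.

**Lemma 5.** *Let $T\ge1$. There is an event determined by $(\mathcal F,S)$, of probability $1-O(e^{-\ell^2/2})$, on which*
$$
\operatorname{Cov}(\mathbf v\mid\mathcal F,S)\preceq4I,\qquad \big|E[\mathbf v\mid\mathcal F,S]\big|^2\lesssim(\bar n/J)^T|\mathbf y|^2 .
$$

*Proof.* Put $G_l=Z_lZ_l^T/J$ and
$$
D=\operatorname{diag}(G_1^{-1}-I,\dots,G_T^{-1}-I,0).
$$
Use the singular value bound, with $x$ a large multiple of $\sqrt{\bar n}$, together with (5.6). It gives $\|D\|\lesssim\sqrt{\bar n/J}$ outside an event of probability $O(e^{-\bar n})$. Since $\bar n\le k$, we also have $\|S\|\le|\mathbf v|+\|\Xi\|\le5\sqrt k$ outside an event of probability $O(e^{-k/2})$. We work where $\|D\|\lesssim\sqrt{\bar n/J}$ and $\|S\|\le5\sqrt k$. In particular $\|D\|\le1/2$.

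*Conditioning on $\mathcal F$.* Put $\mathbf c_l=Z_lu_l$. Under the reference measure, and given $Z_l$, this vector has law $N(0,G_l)$. By (5.2) and the choice of prior, the conditional density of $\mathbf c=(\mathbf c_1,\dots,\mathbf c_T,\mathbf v)$ is proportional to
$$
\exp\Big(-\frac12\mathbf c^TD\mathbf c-\frac12(\mathbf y,\mathbf c)^T(\Pi\otimes I)(\mathbf y,\mathbf c)\Big).
$$

If $D$ were zero, this would be the law $N(0,\Gamma\otimes I)$ conditioned on its block $\mathbf y$. That law has mean $\mathbf e=(\frac{\sqrt\tau}4\mathbf y,0,\dots,0)$. Its covariance $\Gamma'$ is a Schur complement, which is block tridiagonal and satisfies $\frac14I\preceq\Gamma'\preceq\frac34I$.

The actual law of $\mathbf c$ is thus Gaussian, with covariance $(\Gamma'^{-1}+D)^{-1}$ and mean
$$
(I+\Gamma'D)^{-1}\mathbf e=\sum_{i\ge0}(-\Gamma'D)^i\mathbf e .
$$
The vector $\mathbf e$ is supported on block $1$. Each multiplication by $\Gamma'D$ extends the support by at most one block. So the terms with $i<T$ vanish on block $T+1$. Consequently $\mathbf v\mid\mathcal F\sim N(\bar{\mathbf v},V)$, with
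$$
\tfrac15I\preceq V\preceq2I,\qquad |\bar{\mathbf v}|\le\|D\|^T|\mathbf y|.\tag{5.7}
$$

*Conditioning also on $S$.* Let $\Lambda(x)=\log E_te^{\langle x,t\rangle}$. This function is even. Its Hessian is the covariance of $t$ under the law tilted by $x$, which we now bound.

By symmetry, $x$ is an eigenvector of this covariance, and the variance in any orthogonal direction is at most $\varrho^2/(k-1)$. The coordinate of $t/\varrho$ along $x$ has density proportional to $(1-\sigma^2)^{(k-3)/2}e^{\varrho|x|\sigma}$. By the Brascamp–Lieb inequality, its variance is at most $1/(k-3)$. Hence $\nabla^2\Lambda\preceq\varrho^2(k-3)^{-1}I$.

The law of $\mathbf v$ given $(\mathcal F,S)$ is the member $\sigma=1$ of the family of densities proportional to
$$
\exp\Big(-\frac12\mathbf v^TV^{-1}\mathbf v-\frac{\varrho^2}2|\mathbf v|^2+\Lambda(S^T\mathbf v)+\sigma\langle V^{-1}\bar{\mathbf v},\mathbf v\rangle\Big),\qquad 0\le\sigma\le1 .
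$$
The negative logarithm of each density has Hessian at least
$$
\Big(\frac12-\frac{25k\varrho^2}{k-3}\Big)I\succeq\frac14I .
$$
So each member has covariance at most $4I$. At $\sigma=0$ the density is even, and the mean is zero. The derivative of the mean in $\sigma$ is the covariance applied to $V^{-1}\bar{\mathbf v}$. Hence the mean at $\sigma=1$ has norm at most $20|\bar{\mathbf v}|$, and (5.7) completes the proof. ∎

### 5.3 The information in the messages

We reveal to the center
$$
\mathcal G=\big(\omega,\ u,\ (\mathcal F_j,\mathbf v_j,\Xi_j)_{j\le m}\big),
$$
which is independent of $t$. Let $\mathcal I=I(t;\mathsf m_1,\dots,\mathsf m_m\mid\mathcal G)$ be the conditional mutual information.

**Proposition 3.** *Every one-shot protocol with $b$ bits satisfies*
$$
\mathcal I\le\frac{m\varrho^2}k\,\bar n\min\{2b,k\}.\tag{5.8}
$$
*If $T\ge1$, then also*
$$
\mathcal I\lesssim\frac{m\varrho^2}k\Big(b+k\bar n(\bar n/J)^T\Big).\tag{5.9}
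$$

*Proof.* Given $\mathcal G$ and $t$, the only remaining randomness is in the matrices $\Xi_j'$, so the messages are independent. The probability $p_j(\mathsf m\mid t)$ of a message is the Gaussian measure of a fixed set, translated by $S_j=\mathbf v_jt^T+\Xi_j$. As a function of $t\in\mathbb R^k$, it is either identically zero or smooth and positive. Differentiating gives
$$
\nabla_t\log p_j(\mathsf m_j\mid t)=\Theta_j^T\mathbf v_j,\qquad \Theta_j=E[\Xi_j'\mid\mathsf m_j,\omega,\mathcal F_j,S_j].
$$
Given $(\mathcal G,t)$, these scores are independent and centered. Apply the logarithmic Sobolev inequality to $\prod_jp_j(\mathsf m_j\mid t)$, sum over all messages, and average over $\mathcal G$. The result is
$$
\mathcal I\le\frac{\varrho^2}k\sum_jE|\Theta_j^T\mathbf v_j|^2.\tag{5.10}
$$

Fix $j$, drop the index, and condition on $(\omega,\mathcal F,S)$. Then $\Theta$ is a function of $\Xi'$ alone. It is therefore conditionally independent of $\mathbf v$.

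For any event $B$, Jensen's inequality and the Gaussian moment generating function give $\|E[\Xi'\mid B]\|_F^2\le2\log(1/P(B))$. The message has entropy at most $b\log2$. So, conditionally,
$$
E\|\Theta\|_F^2\le2b,\qquad E|\Theta^Te|^2\le E|\Xi'^Te|^2=k|e|^2\quad(e\in\mathbb R^{\bar n}).\tag{5.11}
$$
Since $E|\mathbf v|^2\le\bar n$, these two bounds and (5.10) prove (5.8).

For (5.9), split $\mathbf v$ into its conditional mean and a centered part. The variable $\omega$ is independent of the data, so Lemma 5 describes both parts. Use the first bound of (5.11) for the centered part and the second for the mean. On the event of Lemma 5, this gives
$$
E\big[|\Theta^T\mathbf v|^2\ \big|\ \omega,\mathcal F,S\big]\le8b+Ck(\bar n/J)^T|\mathbf y|^2 .
$$
By (5.11) and the Cauchy–Schwarz inequality, the complementary event contributes $O(k\bar ne^{-\ell^2/4})=o(1)$. Since $E|\mathbf y|^2\le\bar n$, inequality (5.9) follows. ∎

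*Proof of Theorem 2.* Suppose the parameters are chosen so that $\mathcal I=o(k)$. Consider the event that $u\in\mathcal U$ and
$$
\|\hat f-f_{\rho_{u,t}}\|_{\rho_{u,t}}\le c_1\ell^{-3}\lambda^r .\tag{5.12}
$$
Fix $\mathcal G$ and the messages. By Lemma 4, the values of $t$ for which this event occurs lie in a spherical cap of radius $\varrho/2$. Such a cap has measure at most $e^{-k/3}$. By Fano's inequality, the event has probability at most $3(\mathcal I+\log2)/k=o(1)$.

The event $u\notin\mathcal U$ and the imitation error contribute another $o(1)$. Hence there are $u\in\mathcal U$ and $t$ such that, under $\rho_{u,t}\in\mathcal P$, inequality (5.12) fails with probability at least $1/2$.

It remains to choose the parameters. Put $\eta=\min\{\epsilon,1\}/2$.

*First choice.* Take $T=0$, $\nu=1$ and
$$
\lambda=N^{-\eta}\max\big\{N^{-\frac1{2r+\beta}},\ (Nb)^{-\frac1{2r+2\beta}}\big\}.
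$$
The standing assumptions hold for large $N$. By (5.8),
$$
\mathcal I/k\lesssim\ell^2N\lambda^{2r}\min\{b\lambda^{2\beta},\lambda^\beta\}\le\ell^2N^{-\eta(2r+\beta)}\to0 .
$$

*Second choice.* Let
$$
\lambda_*=\min\big\{n^{-\frac1\gamma},\ (mb\,n^{\frac{2r}\gamma})^{-\frac1{2r+2\beta}}\big\}.
$$
We may assume $\lambda_*\ge N^{-1/(2r+\beta)}$, since otherwise the first choice suffices. Take
$$
\nu=N^{-\eta}n^{-1/\gamma},\qquad \lambda=N^{-2\eta}\lambda_*,\qquad T=\lceil8/(\eta\beta)\rceil .
$$
Then $\varrho\le N^{-r\eta}$ and $N^{\eta\beta}/2\le J\le k\le N^2$. Moreover,
$$
nq/J\le2n\nu^\gamma=2N^{-\eta\gamma}.
$$
Since $\gamma\ge\beta$, we get $\bar n/J\le N^{-\eta\beta/2}$ for large $N$. The standing assumptions therefore hold, and $k\bar n(\bar n/J)^T\le1$. By (5.9),
$$
\mathcal I/k\lesssim\frac{mb\,\varrho^2}{k^2}\lesssim mb\,\lambda^{2r+2\beta}\nu^{-2r}\le N^{-\eta(2r+4\beta)}\to0 .
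$$

The two choices give the lower bound $c\,\ell^{-3}N^{-2r\eta}$ times the largest of
$$
N^{-\frac r{2r+\beta}},\qquad (Nb)^{-\frac r{2r+2\beta}},\qquad \lambda_*^r .
$$
Since $2r\eta<\epsilon/2$, the theorem follows. ∎

*Proof of Theorem 3.* Apply Theorem 1 with the budget $\lfloor b/(C\ell^4)\rfloor$, where $C$ is large enough that at most $b$ bits are sent. This changes the error bound by a power of $\ell$. For $b\ge N^{\beta/(2r+\beta)}$ we have $b^{-r/\beta}\le\psi(m,n,b)$, which gives the upper bound. Theorem 2 gives the lower bound. ∎

*Proof of Theorem 4.* If $\chi<\beta/(2r+\beta)$, the term $(Nb)^{-r/(2r+2\beta)}$ in Theorem 2 rules out the centralized rate. Otherwise, the preceding argument gives $\mathcal R=N^{o(1)}\psi$. By (2.3), the centralized exponent is then attained if and only if
$$
\frac{1-\theta}\gamma\ge\frac1{2r+\beta}\qquad\text{or}\qquad \theta+\chi+\frac{2r(1-\theta)}\gamma\ge\frac{2r+2\beta}{2r+\beta}.
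$$
The first condition is $\theta\le\theta_c$. The second is
$$
\chi\ge\frac\beta{2r+\beta}+(1-\theta)\Big(1-\frac{2r}\gamma\Big).
$$
Finally, $1-2r/\gamma=\min\{1-2r,\ \beta/(2r+\beta)\}$. ∎

## 6 Conclusion

We have determined the minimax exponent of one-shot distributed kernel learning in the hard scenario, for every number of machines and every budget of at least one estimator per machine. The result covers ordinary regression and two-stage distribution regression. It shows that the restriction on the number of machines known for averaging marks a discontinuity in the communication needed by any one-shot algorithm. Three questions are not settled here: the rate for budgets smaller than one estimator, the trade-off when several rounds are allowed, and adaptation to unknown $r$ and $\beta$.
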